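# Block Jacobi/Gauss–Seidel and additive/multiplicative Schwarz preconditioning of band-limited Toeplitz sequences: enlarged subdomains and integer spectral distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of generalized locally Toeplitz (GLT) sequences predicts the spectral behavior of the block Jacobi (BJ), block Gauss–Seidel (BGS), additive Schwarz (AS) and multiplicative Schwarz (MS) preconditioners when the symbol is invertible almost everywhere. We ask what happens when it is not. We consider $d$-level Toeplitz matrices generated by an integrable $f\ge0$ that is positive a.e. on an open set $E$ and zero elsewhere, where $\partial E$ is pluripolar (for instance, piecewise analytic). The number of subdomains is fixed.

We prove that each subdomain acts as a subset of phase space which has the same measure, but is confined to the frequencies in $E$ and therefore spreads beyond the subdomain. The preconditioned eigenvalues are distributed as the number of these sets covering a point (BJ, AS), or as the indicator function of their union (BGS, MS). For arbitrary regular subdomains this holds along subsequences. For convex subdomains it holds for the whole sequence, and the sets are given by a Bernstein-type extremal problem.

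We also obtain the following, where $|E|$ is the normalized measure of $E$. (a) If every subdomain lies in an axis-parallel cube of side $\ell<1$, then a fraction at least $(1-\ell)^d(1-|E|)$ of the preconditioned eigenvalues clusters at $0$; this is sharp for $d=1$. (b) For two convex subdomains we find the GLT symbols of the AS and MS preconditioners, and we show that the known AS formula fails without the invertibility assumption.

## 1 Introduction

Consider a matrix $A_n$ from a GLT sequence with symbol $\kappa$, preconditioned by local solves on subdomains $\Omega_1,\dots,\Omega_\nu$ of $[0,1]^d$. Garoni, Rifqui and Serra-Capizzano [8] showed that the BJ/BGS/MS preconditioners have symbol $\kappa$, while the AS preconditioner has symbol $\kappa/\sum_i\chi_{\Omega_i}$. From this they predict that the preconditioned eigenvalues cluster at $1$ or, for AS, at the overlap multiplicities. Related results are in [10, 17].

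The BJ/BGS theorem of [8] holds for every symbol. The general AS/MS theorem assumes that $\kappa$ is invertible a.e., and so does the passage to the preconditioned matrices, both in [8] and in [17, Part II]. This leaves the following question, which to our knowledge has not been considered.

> *How are the preconditioned eigenvalues distributed when $A_n$ is positive definite but its symbol vanishes on a set of positive measure?*

The basic example is the prolate matrix $T_n(\chi_{(-\omega,\omega)})$ of band-limited signal processing [19]. All four preconditioners are well defined for it, and its BJ preconditioner has the same symbol as the matrix. Nevertheless, with two equal blocks, we shall see that the limit distribution of the preconditioned eigenvalues is
$$\tfrac12\Bigl(1-\frac\omega\pi\Bigr)\delta_0+\frac\omega\pi\,\delta_1+\tfrac12\Bigl(1-\frac\omega\pi\Bigr)\delta_2 .$$
The eigenvalue $2$ appears as if the two blocks overlapped, and in a precise sense they do. For the Toeplitz matrices described in the abstract, our main results are the following.

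- The local solve on a regular subdomain $\Omega$ converges, along subsequences, to the indicator function of a set $G\subseteq\mathbb R^d\times E$ of measure $|\Omega|$. If $\Omega$ is convex, the whole sequence converges and $G$ is the enlargement $\Omega^*$ of Definition 3.2 (Theorem 5.1).
- These sets determine the spectral distribution of the preconditioned matrices. Every limit distribution is supported on $\{0,1,\dots,\nu\}$ (Theorem 5.2).
- For two convex subdomains, the MS preconditioner has symbol $f$ and the AS preconditioner has symbol $f/(1+\chi_{(\Omega_1\cap\Omega_2)^*})$ (Theorem 5.3).

The closest earlier work outside preconditioning concerns a single space of polynomials on a compact set. Its Bergman measure converges to the equilibrium measure [3, 5], and its reproducing kernel concentrates on the diagonal [7]. Local scaling limits of the kernel were found by Kroó and Lubinsky [13] and, on centrally symmetric convex bodies, by Huang [12], who obtains Paley–Wiener spaces. The link between Bernstein inequalities, convex bodies and equilibrium densities goes back to Bedford and Taylor [4] and Baran [2]; see also [6]. Our sets $\Omega^*(t)$ are trigonometric analogues of those bodies. Our problem requires the relative position of several polynomial spaces, whose sets of exponents need not be convex, and the proofs do not use these results. The symbols and wave packets of Section 4.2 are borrowed from semiclassical analysis [21].

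Section 2 fixes the notation, and Section 3 defines the objects under study. Section 4 contains two auxiliary lemmas. The main results are proved in Section 5 and made explicit in Section 6. Section 7 lists what remains open.

## 2 Notation and GLT sequences

We set $Q=[0,1]^d$, $N=n^d$, $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ and $\mathbb X=\mathbb R^d\times\mathbb T^d$. The measure on $\mathbb T^d$ is normalized to have mass $1$, and $\mathbb X$ carries the product measure. The measure of a set $S$ is $|S|$. For a vector, $|x|$ is the maximum norm, and all distances refer to it. A set $\Omega\subset\mathbb R^d$ is *regular* if it is bounded and $|\partial\Omega|=0$.

We write $H=L^2(\mathbb T^d)$ and $e_k(\theta)=e^{\mathrm ik\cdot\theta}$. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the operator norm, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms. The *spectrum* of a trigonometric polynomial is the set of $k$ for which its $k$th Fourier coefficient is nonzero.

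Matrices are indexed by $\{1,\dots,n\}^d$. As usual, $T_n(g)=[g_{i-j}]$ is the Toeplitz matrix of Fourier coefficients of $g$, and $D_n(a)=\operatorname{diag}a(k/n)$. For a function $h$ on a set $S$ of measure $1$, the notation $\{X_n\}_n\sim_\lambda h$ on $S$ means that
$$\frac1N\sum_jF(\lambda_j(X_n))\to\int_SF(h)\qquad\text{for all }F\in C_c(\mathbb C).$$
We use three properties of GLT sequences [9].

- **GLT1.** $\{T_n(g)\}_n\sim_{\rm GLT}g(\theta)$ for $g\in L^1$, and $\{D_n(a)\}_n\sim_{\rm GLT}a(x)$ for $a$ continuous a.e. Sequences of rank $o(N)$ or norm $o(1)$ have symbol $0$.
- **GLT2.** The symbol of a linear combination or product is the linear combination or product of the symbols.
- **GLT3.** If $\{X_{n,j}\}_n\sim_{\rm GLT}\kappa_j$, $\kappa_j\to\kappa$ in measure, and $\lim_j\limsup_n\|X_n-X_{n,j}\|_1/N=0$, then $\{X_n\}_n\sim_{\rm GLT}\kappa$.

## 3 Preconditioners, band-limited symbols and enlarged subdomains

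For $\Omega\subseteq Q$, let $\mathcal I_n^\Omega=\{k\in\{1,\dots,n\}^d:k/n\in\Omega\}$, and let $R_\Omega$ be the restriction to these indices. Following [8], we put $RIE_\Omega(A)=R_\Omega^T(R_\Omega AR_\Omega^T)^{-1}R_\Omega$. We write $\Omega_n\to\Omega$ if $\mathcal I_n^{\Omega_n}$ and $\mathcal I_n^\Omega$ differ by $o(N)$ elements.

Throughout, $\nu$ is fixed, $\{\Omega_{1,n},\dots,\Omega_{\nu,n}\}$ is a cover of $Q$, and $\Omega_{i,n}\to\Omega_i$, where the sets $\Omega_i\subseteq Q$ are regular. The AS/MS preconditioners of $A_n$ are defined by
$$(P_n^{AS})^{-1}=\sum_{i=1}^\nu RIE_{\Omega_{i,n}}(A_n),\qquad (P_n^{MS})^{-1}A_n=I-\prod_{i=\nu}^1\bigl(I-RIE_{\Omega_{i,n}}(A_n)A_n\bigr).$$
For partitions they are the BJ and BGS preconditioners, respectively [8, Theorem 6.2]. It is therefore enough to study AS and MS.

**Definition 3.1 (band-limited symbol).** A function $f\in L^1(\mathbb T^d)$ is *band-limited with band $E$* if:

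- $E\subseteq\mathbb T^d$ is open and nonempty, $f>0$ a.e. on $E$, and $f=0$ a.e. outside $E$;
- $\partial E$, embedded in $\mathbb C^d$ by $z_j=e^{\mathrm i\theta_j}$, is pluripolar.

The second condition holds if $\partial E$ lies in finitely many real-analytic hypersurfaces, since these lie locally in complex hypersurfaces. Thus $E$ may be a finite union of arcs, polytopes or balls. We use the condition only through the following consequence of the polynomial characterization of compact pluripolar sets [1].

**(P)** For every $\eta>0$ there are an integer $\beta\ge1$ and a trigonometric polynomial $q$ with spectrum in $[0,\beta]^d$ such that $\|q\|_\infty=1$ and $|q|<\eta^\beta$ on $\partial E$.

From now on, $f$ is band-limited with band $E$, and $A_n=T_n(f)$. For a regular $\Omega$ with interior $\mathring\Omega$, define
$$\mathcal T_n(\Omega)=\operatorname{span}\{e_k:k\in\mathbb Z^d,\ k/n\in\mathring\Omega\}.$$
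Let $\Pi_n^f(\Omega)$ be the orthogonal projection of $H$ onto $\sqrt f\,\mathcal T_n(\Omega)$. Its rank is $\dim\mathcal T_n(\Omega)=N|\Omega|+o(N)$.

The connection with the preconditioners is the usual one [20]. Put $\iota u=\sum_ku_ke_k$ and $J=\sqrt f\,\iota:\mathbb C^N\to H$. Then $J$ is injective and $A_n=J^*J$. For $\Omega_n\subseteq Q$, the operator
$$\hat\Pi_n=J\,RIE_{\Omega_n}(A_n)\,J^*$$
is the orthogonal projection onto $\operatorname{span}\{\sqrt f e_k:k\in\mathcal I_n^{\Omega_n}\}$. If $\Omega_n\to\Omega$ with $\Omega\subseteq Q$ regular, then $\hat\Pi_n-\Pi_n^f(\Omega)$ has rank $o(N)$ and norm at most $1$. Hence
$$\|\hat\Pi_n-\Pi_n^f(\Omega)\|_2^2=o(N).\tag{3.1}$$

**Definition 3.2 (enlargement).** A trigonometric polynomial $p$ *peaks at* $t\in E$ if $|p(t)|=\sup_E|p|>0$. For a bounded convex $\Omega\subset\mathbb R^d$ and $t\in E$, let
$$F_\Omega(t)=\Bigl\{\tfrac1n\nabla\arg p(t):\ n\ge1,\ p\in\mathcal T_n(\Omega),\ p\text{ peaks at }t\Bigr\},$$
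and let $\Omega^*(t)$ be the closed convex hull of $F_\Omega(t)$. The *enlargement* of $\Omega$ is
$$\Omega^*=\{(x,t):t\in E,\ x\in\Omega^*(t)\}\subseteq\mathbb X .$$

Every $e_k$ peaks everywhere, so $\mathring\Omega\subseteq\Omega^*(t)$. The set $\Omega^*(t)$ can be larger because $p$ is unconstrained outside $E$.

We will repeatedly use the polynomial $K(\theta)=\prod_j\cos^2(\theta_j/2)$. It is nonnegative, has spectrum in $[-1,1]^d$, and equals its maximum $1$ only at $0$.

**Remark 3.1.** The set $\Omega^*$ is Borel. Indeed, let $p\in\mathcal T_n(\Omega)$ realize $x\in F_\Omega(t)$. For large $j$, the polynomial $p^jK(\cdot-t)$ lies in $\mathcal T_{jn}(\Omega)$ and realizes the same $x$. Its modulus on $\partial E$ is strictly smaller than at $t$, so its translates show that $x\in F_\Omega(t')$ for all $t'$ near $t$. Therefore $\operatorname{dist}(x,\Omega^*(t))$ is upper semicontinuous on $\mathbb R^d\times E$.

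## 4 Preliminaries

### 4.1 Polynomials that are small near the edge of the band

The next lemma shows that, after discarding a small fraction of the dimensions, multiplication by $\chi_E$ no longer creates a significant jump.

**Lemma 4.1.** *Let $\Omega$ be regular and $\varepsilon>0$. There are $\gamma,\delta\in(0,1)$, constants $R,C_0$ and, for all large $n$, subspaces $W_n\subseteq\mathcal T_n(\Omega)$ of codimension at most $\varepsilon N$ such that every $p\in W_n$ with $\|\chi_Ep\|=1$ has the following properties.*

1. *Every point within distance $\gamma n$ of the spectrum of $p$ belongs to $n\mathring\Omega$.*
2. *$|p|\le e^{-n}$ on $Z=\{\theta:\operatorname{dist}(\theta,\partial E)\le2\delta\}$.*
3. *$\|\chi_Ep-\tilde p\|_\infty\le e^{-n}$ for some trigonometric polynomial $\tilde p$ with spectrum in $[-Rn,Rn]^d$.*
4. *$\|\chi_Ep\|_\infty^2\le C_0N$.*

*Proof.* Let $\Omega\subseteq[-L,L]^d$ with $L\in\mathbb N$. We use two classical estimates. The first is the Remez-type bound
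$$\|p\|_\infty\le e^{Cn}\|\chi_Ep\|,\qquad p\in\mathcal T_n(\Omega),\tag{4.1}$$
with $C=C(E,L)$. It follows from Lagrange interpolation on an equispaced grid in a cube contained in $E$, averaged over the position of the grid.

The second concerns the Mahler measure $\mathcal M(g)=\exp\int\log|g|$, which is multiplicative. If the spectrum of $g$ lies in a cube of side $h$, then [14]
$$\mathcal M(g)\le\|g\|_\infty\le2^{dh}\mathcal M(g).\tag{4.2}$$

Let $\Omega'=\{x:\operatorname{dist}(x,\mathbb R^d\setminus\mathring\Omega)>2\gamma\}$, and let $\mathcal T_n'$ be the span of the $e_k$ with $k/n\in\Omega'$. Since $|\partial\Omega|=0$, we can fix $\gamma$ so that $\mathcal T_n'$ has codimension at most $\varepsilon N$ in $\mathcal T_n(\Omega)$ for large $n$. Choose $\eta\in(0,1)$ with
$$\eta^{\gamma/2}\,2^{d(2L+1)}e^C\le e^{-1}.$$
Take $q,\beta$ from (P), and take $\delta$ so small that $|q|\le\eta^\beta$ on $Z$. Put $j=\lfloor\gamma n/\beta\rfloor$ and $W_n=q^j\mathcal T_n'$. This space has the same dimension as $\mathcal T_n'$, and item 1 holds.

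Let $p=q^jr\in W_n$ with $\|\chi_Ep\|=1$. By (4.1)–(4.2),
$$\|r\|_\infty\le2^{2dLn}\frac{\mathcal M(p)}{\mathcal M(q)^j}\le2^{2dLn}\,2^{d\beta j}\|p\|_\infty\le2^{d(2L+1)n}e^{Cn}.$$
For large $n$ we have $\beta j\ge\gamma n/2$. Thus $|p|\le\eta^{\gamma n/2}\|r\|_\infty\le e^{-n}$ on $Z$, which is item 2.

For an integer $h$, let $\phi$ be the convolution of $\chi_E$ with $K^h/\int K^h$. Then $0\le\phi\le1$, and outside $Z$,
$$|\phi-\chi_E|\le(2h+1)^d\cos^{2h}(\delta/2).$$
If $h=R'n$ with a large fixed integer $R'$, the right-hand side is at most $e^{-(C+1)n}$. Item 3 follows with $\tilde p=\phi p$ and $R=R'+L$, using item 2 on $Z$ and (4.1) outside $Z$. Item 4 follows from item 3 and $\|\tilde p\|_\infty\le(2Rn+1)^{d/2}\|\tilde p\|$. ∎

### 4.2 Symbols on the whole phase space

GLT symbols are defined for $x\in Q$, whereas enlargements extend outside $Q$. We therefore need a notion of symbol on all of $\mathbb X$.

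For a Hilbert–Schmidt operator $X$ on $H$, set
$$s_n[X](x,\theta)=e_{-k}(\theta)\,(Xe_k)(\theta),\qquad k=\lceil nx\rceil,$$
where the ceiling is taken componentwise. The map $s_n$ is an isometry from the norm $\|X\|_{(n)}=\|X\|_2/\sqrt N$ into $L^2(\mathbb X)$. We write $X_n\leadsto\sigma$ if $s_n[X_n]\to\sigma$ in $L^2(\mathbb X)$.

A *test symbol* is a finite sum $\tau=\sum_la_l(x)e_l(\theta)$ with $a_l$ continuous and compactly supported. Test symbols are dense in $L^2(\mathbb X)$. Define $\mathrm{Op}_n(\tau)e_k=\tau(k/n,\cdot)e_k$. These operators have norm at most $\sum_l\|a_l\|_\infty$. By the uniform continuity of the coefficients,
$$\mathrm{Op}_n(\tau)\leadsto\tau,\qquad\mathrm{Op}_n(\tau)\mathrm{Op}_n(\tau')\leadsto\tau\tau'.$$
In particular, $X_n\leadsto\sigma$ implies $\|X_n-\mathrm{Op}_n(\tau)\|_{(n)}\to\|\sigma-\tau\|$.

Next, fix a nonzero $\zeta\in C_c^\infty((-1,1)^d)$ and put $m=n^{3/4}$. Let $\varphi$ be the multiple of $\sum_l\zeta(l/m)e_l$ with $\|\varphi\|=1$. By Poisson summation, for every $a>0$,
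$$|\varphi(\theta)|\le C_a\,m^{d/2}(1+m|\theta|)^{-a},\qquad\theta\in[-\pi,\pi]^d.\tag{4.3}$$
The *wave packet* at $(x,t)\in\mathbb X$ is $\psi_{x,t}=e_{\lceil nx\rceil}\,\varphi(\cdot-t)$. Parseval's identity gives $\int_{\mathbb X}|\langle u,\psi_{x,t}\rangle|^2=\|u\|^2/N$ for $u\in H$. Consequently,
$$\int_{\mathbb X}\|X\psi_{x,t}\|^2\,\mathrm dx\,\mathrm dt=\|X\|_{(n)}^2.\tag{4.4}$$

**Lemma 4.2.** *Suppose that $X_n\leadsto\sigma$, $Y_n\leadsto\sigma'$ and $c=\sup_n\|X_n\|<\infty$. Then:*

1. *$|\sigma|\le c$ a.e. and $X_nY_n\leadsto\sigma\sigma'$;*
2. *$N^{-1}\operatorname{tr}(Y_n^*X_n)\to\int\sigma\overline{\sigma'}$;*
3. *the functions $(x,t)\mapsto\|X_n\psi_{x,t}\|$ converge to $|\sigma|$ in $L^2(\mathbb X)$.*

*Proof.* 1. Fix a test symbol $\tau'$. We have
$$\|(X_n-\mathrm{Op}_n(\tau))\mathrm{Op}_n(\tau')\|_{(n)}\le C_{\tau'}\|X_n-\mathrm{Op}_n(\tau)\|_{(n)} .$$
Letting $\tau\to\sigma$ gives $X_n\mathrm{Op}_n(\tau')\leadsto\sigma\tau'$. Hence $\|\sigma\tau'\|\le c\|\tau'\|$ for all $\tau'$, and so $|\sigma|\le c$. Now let $\tau'\to\sigma'$, and use
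$$\|X_n(Y_n-\mathrm{Op}_n(\tau'))\|_{(n)}\le c\|Y_n-\mathrm{Op}_n(\tau')\|_{(n)}.$$

2. This holds because $s_n$ is an isometry.

3. The spectrum of $\psi_{x,t}$ lies within $m+1=o(n)$ of $nx$, and $|\psi_{x,t}|^2$ concentrates at $t$ by (4.3). Therefore, for a test symbol $\tau$,
$$\|\mathrm{Op}_n(\tau)\psi_{x,t}-\tau(x,t)\psi_{x,t}\|\to0$$
uniformly, and the left-hand side vanishes outside a fixed compact set. This proves the claim for $\mathrm{Op}_n(\tau)$. The general case follows by applying (4.4) to $X_n-\mathrm{Op}_n(\tau)$ and letting $\tau\to\sigma$. ∎

## 5 Main results

In this section, inclusions and equalities between subsets of $\mathbb X$ are understood up to null sets.

### 5.1 Phase-space analysis of the RIE operator

By (3.1), the next theorem describes the RIE operator. It takes the place of [8, Theorem 7.2] for band-limited symbols.

**Theorem 5.1.** *Let $f$ be band-limited with band $E$, and let $\Omega\subset\mathbb R^d$ be regular.*

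1. *Every subsequence has a further subsequence along which $\Pi_n^f(\Omega)\leadsto\chi_G$, where*
$$\Omega\times E\subseteq G\subseteq\mathbb R^d\times E,\qquad|G|=|\Omega| .$$
*The subsequence and the set $G$ can be chosen to depend on $f$ only through $E$.*
2. *If $\Omega$ is convex, then $\Pi_n^f(\Omega)\leadsto\chi_{\Omega^*}$ along the whole sequence. In particular, $|\Omega^*|=|\Omega|$.*
3. *If $\Omega\subseteq\Omega'$ with $\Omega'$ bounded and convex, then every set $G$ in item 1 is contained in $\Omega'^*$.*

*Proof.* Write $\Pi_n=\Pi_n^{\chi_E}(\Omega)$. Given $\varepsilon>0$, take $W_n$ from Lemma 4.1. Let $\{v_j=\chi_Ep_j\}_j$ be an orthonormal basis of $\chi_EW_n$, and let $\Pi_n^W$ be the projection onto this space. Then $\Pi_n-\Pi_n^W$ is a projection of rank at most $\varepsilon N$. Recall that projections of equal finite rank satisfy
$$\|\Pi-\Pi'\|_2^2=2\|(I-\Pi')\Pi\|_2^2.\tag{5.1}$$

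*Step 1: reduction to $f=\chi_E$.* The number $\sum_j|v_j(\theta)|^2$ is the maximum of $|v(\theta)|^2$ over the unit vectors $v\in\chi_EW_n$. By item 4 of Lemma 4.1, it is at most $C_0N$.

The functions $\sqrt fe_k$ span a dense subspace of $L^2(E)$. Indeed, if $u\in L^2(E)$ is orthogonal to all of them, the Fourier coefficients of $u\sqrt f\in L^1$ vanish. Choose a trigonometric polynomial $g$ with $\|\sqrt fg-\chi_E\|^2\le\varepsilon/C_0$.

For large $n$, item 1 of Lemma 4.1 gives $gp_j\in\mathcal T_n(\Omega)$. Since $\sqrt fgp_j-v_j=(\sqrt fg-\chi_E)v_j$,
$$\|(I-\Pi_n^f(\Omega))\Pi_n\|_2^2\le\varepsilon N+\int|\sqrt fg-\chi_E|^2\sum_j|v_j|^2\le2\varepsilon N .$$
By (5.1) and the arbitrariness of $\varepsilon$, we get $\|\Pi_n^f(\Omega)-\Pi_n\|_{(n)}\to0$. It remains to study $\Pi_n$.

*Step 2: compactness.* Let $l\in\mathbb Z^d$ with $|l|\le\gamma n$, let $|s|\le\delta$, and consider the unitary operator $Uu=e_l\,u(\cdot+s)$. The function $\chi_EUp_j$ lies in the range of $\Pi_n$. It differs from $Uv_j$ only at points $\theta$ such that exactly one of $\theta$, $\theta+s$ belongs to $E$. At those points $\theta+s\in Z$, so the difference is at most $e^{-n}$. Thus $\|(I-\Pi_n)U\Pi_n\|_2^2\le\varepsilon N+o(1)$, and (5.1) gives
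$$\|U\Pi_nU^*-\Pi_n\|_{(n)}^2\le2\varepsilon+o(1),$$
uniformly in $l$ and $s$.

Put $\sigma_n=s_n[\Pi_n]$. A direct computation shows that
$$s_n[U\Pi_nU^*](x,\theta)=\sigma_n(x-l/n,\theta+s).$$
For any $y\in\mathbb R^d$, the vector $\lceil nx\rceil-\lceil n(x-y)\rceil$ takes at most $2^d$ values as $x$ varies, all within distance $1$ of $ny$. Hence, uniformly for $|y|\le\gamma/2$ and $|s|\le\delta$,
$$\int_{\mathbb X}|\sigma_n(x-y,\theta+s)-\sigma_n(x,\theta)|^2\le2^{d+1}\varepsilon+o(1).$$
Moreover, item 3 of Lemma 4.1 gives
$$\int_{|x|>R+1}|\sigma_n|^2\le\frac1N\sum_{|k|>Rn}\|\Pi_ne_k\|^2\le\varepsilon+\frac1N\sum_j\sum_{|k|>Rn}|\langle v_j,e_k\rangle|^2\le\varepsilon+o(1).$$
The sequence $\{\sigma_n\}_n$ is also bounded in $L^2(\mathbb X)$. By the Kolmogorov–Riesz theorem [11], it is relatively compact.

Let $\sigma$ be the limit of a subsequence. Since $\Pi_n^2=\Pi_n$, Lemma 4.2 gives $\sigma^2=\sigma$. Thus $\sigma=\chi_G$ for some $G$, and
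$$|G|=\lim\|\Pi_n\|_{(n)}^2=|\Omega| .$$
The function $\sigma_n$ vanishes for $\theta\notin E$. If $k/n\in\mathring\Omega$, then $\Pi_ne_k=\chi_Ee_k$, so $\sigma=\chi_E(\theta)$ for a.e. $x\in\Omega$. This proves item 1.

In Steps 3–4, $\Omega$ is convex and $G$ is any subsequential limit. By Lemma 4.2, after a further extraction,
$$\|\Pi_n\psi_{x,t}\|\to\chi_G(x,t)\quad\text{a.e. on }\mathbb X.\tag{5.2}$$

*Step 3: $\Omega^*\subseteq G$.* Fix $t\in E$ and a finite convex combination $x=\sum_i\alpha_ix_i$ of points of $F_\Omega(t)$. Let $p_i\in\mathcal T_{n_i}(\Omega)$ realize $x_i$, normalized by $p_i(t)=1$. Since $t$ is an interior maximum point of $|p_i|$,
$$\log p_i(t+s)=\mathrm i\,n_ix_i\cdot s+O(|s|^2).$$
Put $q_n=\prod_ip_i^{\lfloor\alpha_in/n_i\rfloor}$ and $k=\lceil nx\rceil$. Then $|q_n|\le1$ on $E$, and
$$q_n(t+s)=e^{\mathrm ik\cdot s}(1+o(1))\quad\text{uniformly for }|s|\le n^{-2/3}.$$
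By (4.3), the $L^2$ norm of $\varphi$ outside $\{|s|\le n^{-2/3}\}$ tends to $0$. Hence $r_n=e_k(t)\,q_n\,\varphi(\cdot-t)$ satisfies $\|\chi_Er_n-\psi_{x,t}\|\to0$.

There is a compact convex set $S\subset\mathring\Omega$ such that each $p_i$ has spectrum in $n_iS$. The spectrum of $r_n$ lies within $m+O(1)$ of $nS$, so $r_n\in\mathcal T_n(\Omega)$ for large $n$. It follows that $\|\Pi_n\psi_{x,t}\|\to1$. A convex set differs from its closure by a null set, so (5.2) gives $\Omega^*\subseteq G$.

*Step 4: $G\subseteq\Omega^*$.* We claim that
$$(x,t)\notin\Omega^*\quad\Longrightarrow\quad\|\Pi_n^W\psi_{x,t}\|\to0.\tag{5.3}$$
Write $\psi=\psi_{x,t}$ and $k=\lceil nx\rceil$, and suppose that $\|\Pi_n^W\psi\|\not\to0$. Then there is $c>0$ such that, for infinitely many $n$, some $p\in W_n$ satisfies
$$\|\chi_Ep\|=1,\qquad|\langle\chi_Ep,\psi\rangle|\ge c .$$
If $t\notin E$, then $|\chi_Ep|\le e^{-n}$ within distance $\delta$ of $t$. By (4.3), this contradicts the last inequality. So $t\in E$, and we show that $x\in\Omega^*(t)$.

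Let $E_a$ be the closed $a$-neighborhood of $E$. Since $E_{2\delta}\setminus E\subseteq Z$, Lemma 4.1 gives
$$\|\chi_{E_{2\delta}}p\|\le2,\qquad\sup_{E_{2\delta}}|p|=O(\sqrt N).$$
Consider the trigonometric polynomials
$$b(\theta)=\int_{|s|\le\delta}(p\overline\psi)(\theta+s)\,\mathrm ds,\qquad r=e_k\,b\,K(\cdot-t)^{\lfloor m\rfloor}.$$
The spectrum of $r$ lies within $2m$ of that of $p$, so $r\in\mathcal T_n(\Omega)$ for large $n$. By the Cauchy–Schwarz inequality, $|b|\le2$ on $E_\delta$.

Now let $|\theta-t|\le\delta/2$. The cube $\theta+[-\delta,\delta]^d$ lies in $E_{2\delta}$ and contains $t$, and its faces are at distance at least $\delta/2$ from $t$. The derivatives of $b$ are integrals of $p\overline\psi$ over these faces. By (4.3), uniformly in such $\theta$,
$$b(\theta)=\langle\chi_Ep,\psi\rangle+o(1),\qquad\nabla b(\theta)=o(1).\tag{5.4}$$

Thus $|r(t)|\ge c/2$ for large $n$. At the points of $E_\delta$ with $|\theta-t|>\delta/2$, we have instead $|r|\le2\cos^{2\lfloor m\rfloor}(\delta/4)\to0$. So the maximum of $|r|$ over $E_\delta$ is attained at a point $t_n$ with $|t_n-t|\le\delta/2$. Since $K(t_n-t)>0$, (5.4) gives
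$$\nabla\arg r(t_n)=k+o(1).$$
The translate $r(\cdot+t_n-t)$ belongs to $\mathcal T_n(\Omega)$, and it peaks at $t$ because $E+t_n-t\subseteq E_\delta$. Hence $F_\Omega(t)$ contains points of the form $k/n+o(1)$, which converge to $x$. So $x\in\Omega^*(t)$, and (5.3) is proved.

By (5.2)–(5.3), for a.e. $(x,t)\in G\setminus\Omega^*$,
$$\|(\Pi_n-\Pi_n^W)\psi_{x,t}\|^2=\|\Pi_n\psi_{x,t}\|^2-\|\Pi_n^W\psi_{x,t}\|^2\to1 .$$
By (4.4), the integral of the left-hand side over $\mathbb X$ is at most $\varepsilon$. Fatou's lemma gives $|G\setminus\Omega^*|\le\varepsilon$, and $\varepsilon$ is arbitrary. Every subsequential limit is therefore $\chi_{\Omega^*}$, which proves item 2.

Item 3 follows from item 2, Lemma 4.2 and the identity $\Pi_n^f(\Omega')\Pi_n^f(\Omega)=\Pi_n^f(\Omega)$. ∎

### 5.2 Spectral distribution of the preconditioned matrices

By Theorem 5.1, $|Q^*|=1$. This set replaces the usual domain $Q\times\mathbb T^d$ of GLT symbols.

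**Theorem 5.2.** *Let $A_n=T_n(f)$, where $f$ is band-limited with band $E$. Let $\{\Omega_{1,n},\dots,\Omega_{\nu,n}\}$ be covers of $Q$ with $\Omega_{i,n}\to\Omega_i$, where the $\Omega_i\subseteq Q$ are regular. Then the AS/MS preconditioners are well defined and invertible. Every subsequence has a further subsequence along which*
$$\{(P_n^{AS})^{-1}A_n\}_n\sim_\lambda\sum_{i=1}^\nu\chi_{G_i},\qquad\{(P_n^{MS})^{-1}A_n\}_n\sim_\lambda\chi_{G_1\cup\dots\cup G_\nu}\qquad\text{on }Q^*,\tag{5.5}$$
*where $\Omega_i\times E\subseteq G_i\subseteq Q^*$ and $|G_i|=|\Omega_i|$. If all the $\Omega_i$ are convex, then (5.5) holds for the whole sequence with $G_i=\Omega_i^*$.*

*Proof.* Let $V_n$ be the range of $J$ and $\hat\Pi_{0,n}$ the projection onto $V_n$. For $i\ge1$, let $\hat\Pi_{i,n}=J\,RIE_{\Omega_{i,n}}(A_n)J^*$. Then $J\,RIE_{\Omega_{i,n}}(A_n)A_n=\hat\Pi_{i,n}J$. Hence the right-hand sides of the two defining formulas of Section 3 (the first multiplied on the right by $A_n$) are similar to the restrictions to $V_n$ of
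$$S_n=\sum_{i=1}^\nu\hat\Pi_{i,n},\qquad M_n=I-\prod_{i=\nu}^1(I-\hat\Pi_{i,n}).$$

Both restrictions are invertible. Indeed, either of the equations $S_nv=0$, $M_nv=0$ forces $\hat\Pi_{i,n}v=0$ for $i=1,\dots,\nu$; for the second, note that a projection decreases the norm of every vector it does not fix. The ranges of these projections span $V_n$, so $v\perp V_n$.

By Theorem 5.1 and (3.1), $\hat\Pi_{0,n}\leadsto\chi_{Q^*}$, and along a common subsequence $\hat\Pi_{i,n}\leadsto\chi_{G_i}$ with $G_i$ as in the statement. No extraction is needed in the convex case. By Lemma 4.2, for every integer $j\ge1$,
$$\frac1N\operatorname{tr}(\hat\Pi_{0,n}S_n^j)\to\int_{Q^*}\Bigl(\sum_i\chi_{G_i}\Bigr)^j .$$
The eigenvalues of $S_n$ lie in $[0,\nu]$, so the Weierstrass theorem gives the AS relation.

The operator $M_n$ is a polynomial without constant term in the $\hat\Pi_{i,n}$. Hence
$$M_n\leadsto1-\prod_i(1-\chi_{G_i})=\chi_{\cup_iG_i},$$
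and so $\|M_n^2-M_n\|_2^2=o(N)$. By Schur's inequality, the eigenvalues $\lambda_j$ of $M_n|_{V_n}$ satisfy
$$\sum_j|\lambda_j^2-\lambda_j|^2=o(N).$$
They are bounded by $2$, and their mean $N^{-1}\operatorname{tr}(\hat\Pi_{0,n}M_n)$ tends to $|\bigcup_iG_i|$. Their distribution therefore converges to the measure on $\{0,1\}$ with mass $|\bigcup_iG_i|$ at $1$. ∎

**Remark 5.1.** If $|E|=1$, then $G_i=\Omega_i\times\mathbb T^d$, and (5.5) is the prediction of [8, Remark 8.1].

If $|E|<1$, no such result can hold for all positive definite GLT sequences with symbol $f$. For every fixed $\varepsilon>0$, the eigenvalues of the BJ-preconditioned matrix $T_n(f)+\varepsilon I$ cluster at $1$ [8, Theorems 7.1 and 8.1]. By a diagonal argument, the same is true of $T_n(f)+\varepsilon_nI$ for some $\varepsilon_n\to0$, and this sequence has symbol $f$.

### 5.3 GLT symbols of the AS/MS preconditioners

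The enlargements are also visible in the ordinary GLT symbols.

**Theorem 5.3.** *Let $A_n=T_n(f)$, where $f$ is band-limited.*

1. *If $\Omega_n\subseteq Q$ and $\Omega_n\to\Omega$ with $\Omega\subseteq Q$ convex, then*
$$\{A_n\,RIE_{\Omega_n}(A_n)\,A_n\}_n\sim_{\rm GLT}f(\theta)\chi_{\Omega^*}(x,\theta).$$
2. *In the setting of Theorem 5.2, if $\nu=2$ and $\Omega_1,\Omega_2$ are convex, then*
$$\{P_n^{AS}\}_n\sim_{\rm GLT}\frac{f(\theta)}{1+\chi_{(\Omega_1\cap\Omega_2)^*}(x,\theta)},\qquad\{P_n^{MS}\}_n\sim_{\rm GLT}f(\theta).$$

*Proof.* 1. The matrix in question is $J^*\hat\Pi_nJ$, and $\hat\Pi_n\leadsto\chi_{\Omega^*}$. Take a real trigonometric polynomial $g$ and a test symbol $\tau=\sum_la_le_l$, and put $X_n=\iota^*g\,\mathrm{Op}_n(\tau)\,g\,\iota$. This matrix differs from $\sum_lT_n(g^2e_l)D_n(a_l)$ by $o(1)$ in norm. Hence $\{X_n\}_n\sim_{\rm GLT}g^2\tau$.

For every $h\in H$ we have $\|h\iota\|_2=\sqrt N\|h\|$. Using $\|XY\|_1\le\|X\|_2\|Y\|_2$, we obtain
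$$\limsup_n\frac{\|J^*\hat\Pi_nJ-X_n\|_1}N\le\|\sqrt f-g\|\,(\|\sqrt f\|+\|g\|)+\|g\|_\infty\|g\|\,\|\chi_{\Omega^*}-\tau\| .$$
Choose first $g$ close to $\sqrt f$, and then $\tau$ close to $\chi_{\Omega^*}$. The claim follows from GLT3.

2. We omit the index $n$. Let $\mathcal I_1,\mathcal I_2$ be the index sets of the two subdomains, and let $\mathcal I_0=\mathcal I_1\cap\mathcal I_2$. Let $B_0,B_1,B_2$ be the corresponding RIE matrices. Let $\Delta_1$ be the diagonal projection onto $\mathcal I_1$, and put $\Delta_2=I-\Delta_1$. The decompositions $u=u_1+u_2$ with $u_i$ supported in $\mathcal I_i$ are exactly
$$u_1=\Delta_1u-w,\qquad u_2=\Delta_2u+w,\qquad\operatorname{supp}w\subseteq\mathcal I_0 .$$

It is classical that $u^*P^{AS}u$ is the minimum of $u_1^*Au_1+u_2^*Au_2$ over these decompositions [20, Chapter 2]. The minimum is attained at $w=\frac12B_0A(\Delta_1-\Delta_2)u$, which gives
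$$P^{AS}=\Delta_1A\Delta_1+\Delta_2A\Delta_2-\tfrac12(\Delta_1-\Delta_2)AB_0A(\Delta_1-\Delta_2).\tag{5.6}$$

For MS, the solution of $P^{MS}u=r$ is $u=u_1+u_2$, where $u_1=B_1r$ and $u_2=B_2(r-Au_1)$. Thus $Au_1=r$ on $\mathcal I_1$ and $Au=r$ on $\mathcal I_2$. It follows that $Au_2=0$ on $\mathcal I_0$, that is, $w=-B_0A\Delta_2u$. Substituting into $r=\Delta_1Au_1+\Delta_2Au$ gives
$$P^{MS}=\Delta_1A\Delta_1+\Delta_2A+\Delta_1AB_0A\Delta_2.\tag{5.7}$$

The symbols of $\Delta_1$ and $\Delta_2$ are $\chi_{\Omega_1}$ and $1-\chi_{\Omega_1}$. By item 1, the symbol of $AB_0A$ is $f\chi_{(\Omega_1\cap\Omega_2)^*}$. By GLT2, the symbols of (5.6) and (5.7) are $f(1-\frac12\chi_{(\Omega_1\cap\Omega_2)^*})$ and $f$, as claimed. ∎

## 6 Applications to band-limited preconditioning

We first show that small eigenvalues cannot be avoided, whatever the shapes and overlaps of the subdomains, as long as each is shorter than $Q$ in every coordinate direction.

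**Corollary 6.1.** *In the setting of Theorem 5.2, suppose that every $\Omega_i$ lies in an axis-parallel cube of side $\ell\in(0,1)$. Then, for $P_n\in\{P_n^{AS},P_n^{MS}\}$ and every $\eta>0$,*
$$\liminf_{n\to\infty}\frac{\#\{j:|\lambda_j(P_n^{-1}A_n)|\le\eta\}}N\ge(1-\ell)^d(1-|E|).$$
*In particular, the eigenvalues of $(P_n^{MS})^{-1}A_n$ cluster at $1$ if and only if $f>0$ a.e.*

*Proof.* We may assume that $\Omega_i\subseteq C_i=a_i+\ell Q$ with $a_i\in(1-\ell)Q$. By Theorem 5.1, $G_i\subseteq C_i^*$.

Let $p\in\mathcal T_n(C_i)$ realize $x\in F_{C_i}(t)$. For large $j$, the polynomial $p^je_{-\lfloor jna_i\rfloor}$ belongs to $\mathcal T_{\lfloor jn\ell\rfloor}(Q)$ and peaks at $t$. Letting $j\to\infty$ gives $(x-a_i)/\ell\in Q^*(t)$. Therefore, for every $i$,
$$C_i^*(t)\subseteq(1-\ell)Q+\ell\,Q^*(t).$$

For a.e. $t\in E$, the closed convex set $Q^*(t)\supseteq Q$ has finite volume and so is bounded. Expand the volume of the Minkowski sum in mixed volumes. By monotonicity, each mixed volume is at most $|Q^*(t)|$ [18, Chapter 5]. Hence
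$$|(1-\ell)Q+\ell\,Q^*(t)|\le(1-\ell)^d+\bigl(1-(1-\ell)^d\bigr)|Q^*(t)| .$$
Integrating over $E$ and using $|Q^*|=1$, we get
$$1-\Bigl|\bigcup_iG_i\Bigr|\ge(1-\ell)^d(1-|E|).$$
The left-hand side is the mass at $0$ of both distributions in (5.5), for every subsequential limit. The last assertion follows from this and Remark 5.1. ∎

For boxes and product bands, the enlargement is explicit. The inequality used in the proof is the Bernstein inequality on circular arcs; compare [15].

**Theorem 6.1.** *Let $E=E_1\times\dots\times E_d$, where each $E_j$ is a finite union of open arcs. Let $\rho_j$ be the density of the equilibrium measure of $\overline E_j$ with respect to normalized arc length. If $\Omega=\prod_j[c_j-r_j,c_j+r_j]$ with $r_j>0$, then, up to a null set,*
$$\Omega^*=\{(x,t):t\in E,\ |x_j-c_j|\le r_j\rho_j(t_j)\ \text{ for all }j\}.\tag{6.1}$$

*Proof.* Since $\int_{E_j}\rho_j=1$, both sides of (6.1) have measure $|\Omega|$. It suffices to prove the inclusion $\subseteq$. By freezing all variables but one, we may assume $d=1$.

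Let $g$ be the Green function of $\mathbb C\setminus\overline E$ with pole at infinity. Let $g_+$ and $g_-$ be its outward and inward normal derivatives at $e^{\mathrm it}$, where $t\in E$. The jump of the normal derivative of the equilibrium potential gives $g_++g_-=\rho(t)$. The identity $g(z)-g(1/\bar z)=\log|z|$ gives $g_+-g_-=1$. Thus $g_\pm=(\rho(t)\pm1)/2$.

Let $p\in\mathcal T_n(\Omega)$ peak at $t$, with $|p(t)|=1$. Write $p(\theta)=e^{\mathrm ik\theta}h(e^{\mathrm i\theta})$, where $h$ is an algebraic polynomial of degree $\beta$ and $n(c-r)\le k\le k+\beta\le n(c+r)$. The Bernstein–Walsh inequality [16, Chapter 5] gives $\log|h|\le\beta g$, with equality at $e^{\mathrm it}$.

By the Cauchy–Riemann equations, $(\arg p)'(t)-k$ is the radial derivative of $\log|h|$ at $e^{\mathrm it}$. Hence
$$k-\beta g_-\le(\arg p)'(t)\le k+\beta+\beta g_- .$$
Since $\beta\le2rn$, this implies $|(\arg p)'(t)/n-c|\le r+2rg_-=r\rho(t)$. ∎

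**Example 6.1 (equal blocks).** Let $d=1$, let $E$ be a finite union of arcs, and partition $[0,1]$ into $\nu\ge2$ equal intervals. At frequency $t$, the enlargements are $\nu$ intervals of length $\rho(t)/\nu$ with centers $1/\nu$ apart. They lie inside $Q^*(t)$, which has length $\rho(t)\ge1$. Their union has length $(\nu-1+\rho(t))/\nu$.

Therefore the limit distribution for BGS is
$$\alpha\,\delta_0+(1-\alpha)\,\delta_1,\qquad\alpha=\Bigl(1-\frac1\nu\Bigr)(1-|E|).$$
This attains the bound of Corollary 6.1.

For BJ, a point covered at least $j$ times lies in $j$ consecutive enlargements. So, for $j=1,\dots,\nu$, the limit mass of $\{j,\dots,\nu\}$ is
$$\frac1\nu\int_E\bigl[u_j+(\nu-j)\min(1,u_j)\bigr],\qquad u_j=\max(\rho-j+1,0).$$
For $\nu=2$ the limit distribution is
$$\frac{1-|E|}2\,\delta_0+|E|\,\delta_1+\frac{1-|E|}2\,\delta_2 .$$
In the prolate case $E=(-\omega,\omega)$ with $0<\omega<\pi$, this is the formula of the introduction. In that case
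$$\rho(t)=\frac{\cos(t/2)}{\sqrt{\sin^2(\omega/2)-\sin^2(t/2)}}$$
is unbounded. So, for every $\nu\ge2$, each of the integers $0,1,\dots,\nu$ attracts a positive fraction of the BJ eigenvalues, although the blocks are disjoint.

**Example 6.2 (invertibility is necessary in the AS formula).** Let $A_n$ be the prolate matrix with $0<\omega<\pi$, and let $\Omega_1=[0,\frac23]$, $\Omega_2=[\frac13,1]$. By Theorems 5.3 and 6.1, the symbol of the AS preconditioner is $f/2$ where $|x-\frac12|\le\rho(\theta)/6$, and $f$ elsewhere.

The formula $f/(\chi_{\Omega_1}+\chi_{\Omega_2})$ gives $f/2$ only where $|x-\frac12|\le\frac16$. Since $\rho>1$ on $E$, the two functions differ on a set of positive measure. The invertibility assumption in [8, Theorem 7.3] therefore cannot be removed, even for real positive definite Toeplitz matrices.

## 7 Conclusions and perspectives

For band-limited Toeplitz sequences, the BJ/BGS/AS/MS preconditioners obey the counting rule of [8] once each subdomain is replaced by a phase-space set of the same measure. The new overlaps between these sets produce the integer eigenvalues larger than $1$, and the part of $Q^*$ they leave uncovered produces the eigenvalues near $0$. These are statements in exact arithmetic: prolate matrices are exponentially ill-conditioned [19].

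Three questions are left open.

1. For non-convex subdomains, we have proved convergence only along subsequences. We do not know whether the set $G$ in Theorem 5.1 is unique.
2. The spectral distribution has been found for any fixed number of subdomains, but the GLT symbols of overlapping AS/MS preconditioners only for two.
3. By Remark 5.1, a slowly vanishing shift $\varepsilon_nI$ restores the cluster at $1$ for BJ. We expect the transition to occur at $\varepsilon_n=e^{-cn}$ and to be governed by weighted equilibrium measures.
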